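# The Price of One Copy: How Far Pullback Can Replace Momentum in Iterate-Averaged Training

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that uses momentum and returns an iterate average stores three copies of the weights. Schedule-Free SGD and the pullback update of Au and Block store two, because they feed the average back into training. We determine how far such feedback can replace momentum in streaming least squares with condition number $\kappa$ and batch size $B$. Suppose that the noise in the returned model must stay within a factor $V$ of the statistical rate at every step. With three copies, the best speedup over averaged SGD is $\min\{\sqrt\kappa,B\}$, already for $V=O(1)$. With two copies and arbitrary prescribed time-varying coefficients, it is $\min\{\sqrt\kappa,B,V\sqrt B\}$, up to subpolynomial factors. With the usual bounded learning rates and pullbacks, it is $\min\{\sqrt\kappa,B,V\}$. Saving one copy therefore costs a square root in batch-size scaling, and conventional schedules lose the entire speedup. The lower bound rests on the fact that a single buffer responds to mini-batch noise as it would to a complex curvature.

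## 1 Introduction

Momentum and iterate averaging do different jobs. Momentum lets a larger batch reduce the number of steps [18, 20], while averaging removes noise from the returned model without fixing a horizon in advance [14]. Each costs one copy of the weights, and several recent optimizers try to make a single copy do both.

Schedule-Free training [5] takes gradients at a mixture of the iterate and its average, and omits the momentum buffer. Au and Block [3] use optimal control to derive PACE, which pulls the live weights toward their exponential moving average (EMA). Their implementation keeps momentum, and they ask how much of its benefit the pullback could supply alone. Experiments point to an obstruction: Schedule-Free falls behind at large batch sizes [13], and recovers when momentum is restored [4]. Experiments cannot exclude a better schedule or feedback rule, however. We therefore ask: *if an optimizer stores only the model it will return and one other vector, how fast can it train while keeping that model accurate?*

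We answer this question for mini-batch least squares. A method has *settling time* $T$ if it forgets its initialization at rate $e^{-t/T}$. It has *inefficiency* $V$ if the noise in its returned model is at most $V$ times the statistical rate for the $BT$ samples seen in that time. SGD with an EMA has $V\asymp1$ and worst-case settling time $T\asymp\kappa$, so we call $\kappa/T$ the *speedup*.

**Theorem 1** (Informal version of Theorems 2 and 3). *Among methods with prescribed coefficients, the optimal speedup at inefficiency $V$ is as follows.*

| Class of methods | Optimal speedup | When $V=O(1)$ |
|---|---|---|
| Two copies, bounded steps | $\min\{\sqrt\kappa,B,V\}$ | $1$ |
| Two copies, arbitrary schedules | $\min\{\sqrt\kappa,B,V\sqrt B\}$ | $\min\{\sqrt\kappa,\sqrt B\}$ |
| Three or more copies | $\min\{\sqrt\kappa,B\}$ | $\min\{\sqrt\kappa,B\}$ |

*The first and last rows are tight up to constants. The middle row is tight up to $\kappa^{\epsilon}$ for every $\epsilon>0$.*

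The middle row is the main result. Its lower bound allows learning rates, pullbacks and averaging weights of any sign and size, changing at every step. It shows that full acceleration of an efficient model needs batches of size about $\kappa$ with two copies, against $\sqrt\kappa$ with three.

This obstruction comes from the sampling noise in the Hessian. It cannot be seen in the additive-noise model from which PACE was derived.

**Proposition 1** (Informal version of Proposition 2). *On quadratics with purely additive noise, two copies suffice for speedup of order $\sqrt\kappa$ with $V=O(1)$.*

**Related work.** Three lines of work are closest to ours.

**Combining momentum and averaging.** Flammarion and Bach [7] placed averaged and accelerated gradient descent in one family of two-term recursions. Dieuleveut, Flammarion and Bach [6] obtained accelerated bias and optimal-order variance under additive noise by averaging an accelerated method. Extensions to least-squares sampling appear in [10, 17]. These methods use three copies. Linear speedup in the batch size from momentum is also known [8, 18]. The last row of the table is thus a benchmark, which we prove for comparison. To our knowledge, the third copy had not been shown to be necessary.

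**Lower bounds for stochastic optimizers.** Mohammadi, Razaviyayn and Jovanović [11] prove trade-offs between settling time and additive-noise amplification for two-step momentum methods. Morwani et al. [12] bound the batch-size scaling of heavy ball and accelerated SGD in noiseless regression. Both works take the coefficients to be constant. Ge et al. [9] allow arbitrary bounded step sizes, but study the last iterate of plain SGD. Time variation matters in our problem, as the gap between the first two rows shows. Treating curvature as a complex variable is familiar from gain-margin arguments for time-invariant methods [16].

**Long steps.** Acceleration by Chebyshev step sizes goes back to Young [19]. Agarwal, Goel and Zhang [1] study the stable fractal ordering of Lebedev and Finogenov, and the silver schedule [2] indexes step sizes by a valuation. Our construction borrows these ideas. It must also withstand noncommuting sample Hessians and keep the returned model accurate in the middle of each cycle.

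**Notation.** Matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $c,C,\lesssim,\asymp$ involve absolute constants. In the analysis of Algorithm 1, these constants may depend on $\epsilon$.

## 2 Lower Bounds and Matching Guarantees

### 2.1 Formal Problem Setup

Fix $\kappa\ge2$ and an integer $B\ge1$. A *problem* is a distribution of features $\phi\in\mathbb R^d$ and labels $\langle\phi,\mu^\star\rangle+\varepsilon$ such that, for some $\sigma\ge0$,

$$
\mathbf A:=\mathbb E[\phi\phi^\top]\succeq\kappa^{-1}\mathbf I,\qquad
\mathbb E[\|\phi\|^2\phi\phi^\top]\preceq\mathbf A,\qquad
\mathbb E[\varepsilon\mid\phi]=0,\qquad
\mathbb E[\varepsilon^2\mid\phi]\le\sigma^2 .
$$

This is the standard fourth-moment setting [9, 10], and the second condition holds whenever $\|\phi\|\le1$. Taking traces and using Jensen's inequality gives $\operatorname{Tr}\mathbf A\le1$. Hence $\mathbf A\preceq\mathbf I$ and $d\le\kappa$. The excess risk is $\mathcal R(x)=(x-\mu^\star)^\top\mathbf A(x-\mu^\star)$.

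At step $t$, a method holds a *returned model* $x_t$ and queries *live weights* $\theta_t$. From $B$ fresh samples it receives

$$
g_t=\frac1B\sum_{i=1}^B\phi_i\big(\langle\phi_i,\theta_t-\mu^\star\rangle-\varepsilon_i\big).
$$

A *linear method* has the form

$$
x_t=x_0-\sum_{s<t}H_{t,s}g_s,\qquad \theta_t=x_t-\sum_{s<t}K_{t,s}g_s. \tag{1}
$$

Its real coefficients may depend on $\kappa$ and $B$, but not on the problem. A *two-buffer method* is a linear method given by $m_0=0$ and

$$
\theta_t=x_t+\tau_tm_t,\qquad m_{t+1}=\rho_tm_t-\eta_tg_t,\qquad x_{t+1}=x_t+\lambda_tm_t-\nu_tg_t, \tag{2}
$$

for arbitrary real sequences $\tau,\rho,\eta,\lambda,\nu$. A linear method is *short-step* if $|K_{t,s}|\le2$ for all $s<t$.

For example, PACE over SGD is the update

$$
\theta_{t+1}=\theta_t-\eta'_tg_t+c_t(x_t-\theta_t),\qquad x_{t+1}=(1-\beta_t)x_t+\beta_t\theta_{t+1}.
$$

It has the form (2) with $m_t=\theta_t-x_t$, $\rho_t=(1-\beta_t)(1-c_t)$ and $\eta_t=(1-\beta_t)\eta'_t$. It is short-step whenever $c_t,\beta_t\in[0,1]$ and the learning rate obeys the classical stability bound $0\le\eta_t'\le2$. SGD with an EMA, Schedule-Free SGD, Lookahead, heavy ball and Nesterov's method are also two-buffer methods. They are short-step under the same learning-rate bound.

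**Definition 1.** Let $T,V\ge1$. A method has a *$(T,V)$-guarantee* if there is $C_0<\infty$ such that, for every problem, every $x_0$ and every $t$,

$$
\mathbb E\,\mathcal R(x_t)\le C_0e^{-t/T}\|x_0-\mu^\star\|^2+V\,\frac{\sigma^2d}{BT}.
$$

The limiting error alone can be made arbitrarily small by lowering the learning rate. Definition 1 compares limiting errors at equal speed.

### 2.2 The Cost of Sharing a Buffer

**Theorem 2.** *Suppose that a linear method has a $(T,V)$-guarantee.*

*(a) Then $T\ge c\,\kappa/\min\{\sqrt\kappa,B\}$.*

*(b) If it is a two-buffer method, then $T\ge c\,\kappa/(V\sqrt B\log^2\kappa)$.*

*(c) If it is short-step, then $T\ge c\,\kappa/V$.*

The proof is in Appendix B. The idea of (b) is as follows. An efficient returned model fluctuates too little to affect the second buffer over short time scales. That buffer therefore behaves like a scalar recursion with multipliers $\rho_t-\hat\alpha_t\eta_t\tau_t$, where $\hat\alpha_t$ is the sampled curvature. If $\hat\alpha_t$ has mean $\alpha$ and variance $\omega^2$, then

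$$
\mathbb E(\rho_t-\hat\alpha_t\eta_t\tau_t)^2=\big|\rho_t-(\alpha+\mathrm i\omega)\eta_t\tau_t\big|^2 .
$$

Tolerating sampling noise thus forces the recursion to tolerate complex curvatures in an ellipse of width about $B^{-1/2}$. Polynomials controlled on such an ellipse cannot vary quickly near the origin, which limits progress in flat directions.

Decaying averaging weights, such as $\beta_t=1/t$, do not forget exponentially. The separation persists for them.

**Corollary 1.** *Let $V\ge1$ and let $T$ be a positive integer. Suppose that, for every problem, every $x_0$ and every $t\ge T$,*

$$
\mathbb E\,\mathcal R(x_t)\le\frac{\mathcal R(x_0)}{16}+V\frac{\sigma^2d}{Bt}. \tag{3}
$$

*Then $T\ge c\kappa/(V^3\sqrt B\log^2\kappa)$ for two-buffer methods, and $T\ge c\kappa/V^3$ for short-step methods. A three-buffer method satisfies (3) with $V\le C$ and $T\le C\kappa\log\kappa/\min\{\sqrt\kappa,B\}$.*

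### 2.3 Convergence Guarantees

**Theorem 3.** *For every $V\ge1$ and $\epsilon\in(0,1/2)$, the following methods exist. Each has a $(T,V')$-guarantee with $C_0$ polynomial in $\kappa$.*

*(a) A linear method storing three vectors, with $V'\le C$ and $T\le C\kappa/\min\{\sqrt\kappa,B\}$.*

*(b) A two-buffer method with $V'\le C_\epsilon V$ and*

$$
T\le C_\epsilon\min\{B,\kappa\}^{\epsilon}\cdot\frac{\kappa}{\min\{\sqrt\kappa,B,V\sqrt B\}} .
$$

*(c) A short-step two-buffer method with $V'\le CV$ and $T\le C\kappa/\min\{\sqrt\kappa,B,V\}$.*

**Proposition 2.** *Suppose instead that $g_t=\mathbf A(\theta_t-\mu^\star)+\xi_t$, where $\kappa^{-1}\mathbf I\preceq\mathbf A\preceq\mathbf I$ and the $\xi_t$ are independent and centered with covariance $\boldsymbol\Sigma$. There are a two-buffer method and $T\asymp\sqrt\kappa$ such that, for all $t$,*

$$
\mathbb E\,\mathcal R(x_t)\lesssim e^{-t/T}\,\mathcal R(x_0)+\operatorname{Tr}(\mathbf A^{-1}\boldsymbol\Sigma)/T .
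$$

Both results are proved in Appendix D.

## 3 Introducing a Near-Optimal Two-Buffer Method

Parts (a) and (c) of Theorem 3 use Nesterov momentum, with and without an EMA. Part (b) needs long steps, but a long gradient step puts too much weight on one noisy batch. We avoid this by separating two uses of the oracle. New information enters through many equally weighted queries at the returned model. Long steps act only on the second buffer, through finite differences that probe far from the returned model. Below, each $g(\cdot)$ is one query on a fresh batch.

> **Algorithm 1.** Input: $n,\beta,\gamma$, step sizes $\delta_j$ and probe lengths $\tau_j$. Set $\eta_j=\delta_j/\tau_j$, $x=x_0$ and $m=0$. Repeat the following cycle.
>
> 1. *Accumulate.* Set $m\leftarrow(1-\gamma)m$. Then, $n$ times, set $m\leftarrow m-g(x)/n$.
> 2. *Probe.* For $j=1,\dots,n-1$:
>    - set $x\leftarrow x+\beta\delta_jm$;
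>    - set $m\leftarrow m-\eta_j\,g(x+\tau_jm)$;
>    - set $m\leftarrow m+\eta_j\,g(x)$.
>
> The returned model is always the current $x$.

A cycle uses $3n-2$ queries. Merging each update of $x$ with the preceding query puts the algorithm in the form (2). In expectation, probe $j$ multiplies $m$ by $\mathbf I-\delta_j\mathbf A$.

To define the schedule, let $p=2-2\epsilon\in(1,2)$. Take an odd integer $b$ that is large in terms of $p$, and an integer $L\ge1$. Put $Q=b^p$, $n=b^L$ and $S=n^p$. Let $\mathsf C$ be the Chebyshev polynomial of the first kind of degree $(b-1)/2$, and define $\chi_1,\dots,\chi_{b-1}\in[1,Q]$ by

$$
\pi(s):=\frac{\mathsf C\big(\frac{Q+1-2Qs}{Q-1}\big)^2}{\mathsf C\big(\frac{Q+1}{Q-1}\big)^2}=\prod_{i=1}^{b-1}(1-\chi_is). \tag{4}
$$

For $1\le j<n$, write $j=b^\ell i$ with $b\nmid i$, and call $\ell$ the *level* of $j$. With the convention $\delta_0=S$, set

$$
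\delta_j=Q^\ell\chi_{i\bmod b},\qquad
\Theta_j=\max_{0\le l<j}\frac{\delta_l}{(j-l)^p},\qquad
\tau_j=S\sqrt{\frac{nL}{\Theta_j}} . \tag{5}
$$

The quantity $\Theta_j$ measures how much recent long steps have excited the sharp directions. Probes are shortened until that excitation has died out.

## 4 Discussion

For prescribed schedules on least squares, these results answer the question of Au and Block. A conventional pullback cannot recover the speedup of momentum without a proportional loss of efficiency. An unrestricted two-buffer method can recover the square root of its batch-size scaling, and essentially no more. This is consistent with the large-batch experiments in [4, 13].

**Limitations.** The lower bounds do not cover data-dependent coefficients, such as Adam's preconditioner, or weight decay. They require an accurate model at every step, so they do not apply when only one predetermined checkpoint matters. The speedups are worst-case over problems with a given $\kappa$. Algorithm 1 establishes tightness, but its distant probes rely on the loss being quadratic, and we do not propose it for neural networks.

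**Future Work.** The subpolynomial gap in the two-buffer bounds remains open. It would also be useful to know how much of the $\sqrt B$ speedup survives on general smooth convex losses.

## Appendix A: Technical Preliminaries

Methods of the form (1) commute with translations, so we take $\mu^\star=0$ throughout the appendices.

### A.1 Growth of Polynomials

Let $E$ be a filled ellipse with real center $z_0$, horizontal semi-axis $a>0$ and vertical semi-axis $h\in[0,a]$. The map $\Psi(w)=z_0+\frac{a+h}2w+\frac{a-h}{2w}$ sends $\{|w|>1\}$ conformally onto $\mathbb C\setminus E$. The Green function of $E$ is given by $\mathfrak g_E(\Psi(w))=\log|w|$, and is zero on $E$.

Since $|\Psi'|\ge h$, we have $\mathfrak g_E(z)\le\operatorname{dist}(z,E)/h$ when $h>0$. For a segment $J=[\alpha_0,\alpha_1]$ with $\alpha_1\ge2\alpha_0>0$,

$$
\mathfrak g_J(0)=\log\frac{\sqrt{\alpha_1}+\sqrt{\alpha_0}}{\sqrt{\alpha_1}-\sqrt{\alpha_0}}\le3\sqrt{\alpha_0/\alpha_1}. \tag{6}
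$$

We use two standard consequences of the maximum principle [15].

- **Bernstein–Walsh inequality.** A polynomial $f$ of degree at most $j$ satisfies $|f(z)|\le e^{j\mathfrak g_E(z)}\max_E|f|$.
- **Two-constants theorem.** Let $\mathbf F$ be a matrix polynomial, so that $\log\|\mathbf F\|$ is subharmonic. If $\|\mathbf F\|\le M_0$ on $J$ and $\|\mathbf F\|\le M_1$ on $\{\mathfrak g_J\le\vartheta\}$, then $\|\mathbf F(z)\|\le M_0(M_1/M_0)^{\mathfrak g_J(z)/\vartheta}$ on the latter set.

**Lemma 1.** *Let $J=[1/\kappa,\bar\alpha]$ with $\kappa\bar\alpha\ge2$, and let $u,u',\vartheta>0$. Suppose that a polynomial satisfies $f(0)=1$, $|f|\le e^{-u}$ on $J$, and $|f|\le e^{u'}$ on $\{\mathfrak g_J\le\vartheta\}$. Then $\kappa\bar\alpha\le9\vartheta^{-2}(1+u'/u)^2$.*

*Proof.* We claim that $\mathfrak g_J(0)\ge\vartheta u/(u+u')$. This is immediate if $\mathfrak g_J(0)>\vartheta$, and otherwise follows from the two-constants theorem at $z=0$. Now apply (6). ∎

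### A.2 Discounted Triangular Matrices

For a lower triangular matrix $\mathbf M$, define $M^{[\gamma]}_{t,s}=e^{-\gamma(t-s)}M_{t,s}$. This operation is a diagonal similarity, so it preserves products and inverses. The same is true of restricting lower triangular matrices to an interval of indices.

**Lemma 2.** *If $\mathbf M$ is strictly lower triangular and every row has squared norm at most $v$, then $\|\mathbf M^{[\gamma]}\|^2\le v/(2\gamma)$.*

*Proof.* By Cauchy–Schwarz, $|(\mathbf M^{[\gamma]}y)_t|^2\le v\sum_{s<t}e^{-2\gamma(t-s)}|y_s|^2$. Sum over $t$ and use $\sum_{j\ge1}e^{-2\gamma j}\le1/(2\gamma)$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The Hard Instances

For $\alpha\in[1/\kappa,1]$, let $d=1$, $\phi\sim\operatorname{Bernoulli}(\alpha)$ and, independently, $\varepsilon\sim\mathcal N(0,\sigma^2)$. Then $g_t=\alpha\theta_t+\xi_t$, where the $\xi_t$ are martingale differences. For $\sigma=1$,

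$$
\mathbb E\xi_t^2=\frac\alpha BN_t,\qquad N_t:=1+(1-\alpha)\mathbb E\theta_t^2 . \tag{7}
$$

Regard the coefficients in (1) as strictly lower triangular matrices $\mathbf H,\mathbf K$. For $z\in\mathbb C$, set

$$
\mathbf K(z)=\mathbf K(\mathbf I+z\mathbf K)^{-1},\qquad
\mathbf G(z)=\mathbf H(\mathbf I+z\mathbf K)^{-1},\qquad
\mathbf W(z)=z\mathbf G(z)\big(\mathbf I+z\mathbf G(z)\big)^{-1}.
$$

The $(t,s)$ entry of each is a polynomial of degree at most $t-s$.

Let $r_t=\theta_t-x_t$, and stack all sequences over time. Since $r=-\mathbf Kg$, we have $(\mathbf I+\alpha\mathbf K)g=\alpha x+\xi$. When $x_0=0$, solving (1) gives

$$
\alpha x=-\mathbf W(\alpha)\xi,\qquad r=-\mathbf K(\alpha)\big(\mathbf I-\mathbf W(\alpha)\big)\xi. \tag{8}
$$

When $x_0=1$, it gives $\mathbb Ex_t=f_t(\alpha)$, where

$$
f_t(z)=1-\sum_{s<t}W_{t,s}(z),\qquad f_t(0)=1,\qquad \deg f_t\le t.
$$

For a two-buffer method, $-\mathbf K(z)$ maps an input $y$ to the output $\tau_tm_t$ of the recursion $m_{t+1}=\rho_tm_t-\eta_t(z\tau_tm_t+y_t)$. Hence

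$$
K_{t,s}(z)=\tau_t\eta_s\prod_{s<j<t}(\rho_j-z\eta_j\tau_j). \tag{9}
$$

This is the only property of two-buffer methods that we use.

### B.2 From Sampling Noise to Complex Curvature

**Proposition 3.** *Let $I$ be a finite interval of times and let $v\in(0,1]$. Suppose that, when $x_0=0$ and $\sigma=1$, every hard instance satisfies $\mathbb E\,\mathcal R(x_t)\le v/B$ for all $t\in I$. Put*

$$
(\bar\alpha,M)=\begin{cases}\big(v/(32\sqrt B),\ \kappa^3\big)&\text{for a two-buffer method},\\ (v/32,\ 1)&\text{for a short-step method},\end{cases}
\qquad \vartheta=\frac{\log(3/2)}{\log(3M)} .
$$

*Assume $\kappa\bar\alpha\ge2$, and let $J=[1/\kappa,\bar\alpha]$. Then the restriction of $\mathbf W(z)$ to $I$ has norm at most $e^{32v|I|}$ whenever $\mathfrak g_J(z)\le\vartheta$.*

*Proof.* Restrict all matrices to $I$. Let $\gamma=8v$, and note that $\gamma\ge1/\kappa$.

**Step 1: real curvatures.** Fix $\alpha\in[1/\kappa,1]$, and let $\mathbf D=\operatorname{diag}(\sqrt{N_t})\succeq\mathbf I$. By (7) and (8), $\sum_sW_{t,s}(\alpha)^2N_s\le v$ for $t\in I$. Lemma 2 therefore applies to $\mathbf W(\alpha)$, $\mathbf W(\alpha)\mathbf D$ and $\mathbf D^{-1}\mathbf W(\alpha)\mathbf D$. Each has norm at most $1/4$ after discounting at any rate $\gamma'\ge\gamma$. Since $\alpha\mathbf G=(\mathbf I-\mathbf W)^{-1}\mathbf W$,

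$$
\|\alpha\mathbf G(\alpha)^{[\gamma']}\|\le\tfrac13,\qquad\|\alpha\mathbf G(\alpha)^{[\gamma']}\mathbf D\|\le\tfrac13. \tag{10}
$$

The next three steps show that

$$
\|z\mathbf G(z)^{[4\gamma]}\|\le M\qquad\text{for }|z|\le2\bar\alpha. \tag{11}
$$

**Step 2: two buffers, inside a parabola.** Let $\alpha\in[2\bar\alpha,1/2]$. Define $\Lambda_t$ to be zero at the left end of $I$, and set

$$
\Lambda_{t+1}=e^{-2\gamma}\big((\rho_t-\alpha\eta_t\tau_t)^2\Lambda_t+\eta_t^2N_t\big).
$$

By (9), row $t$ of $\mathbf K(\alpha)^{[\gamma]}\mathbf D$ has squared norm $\tau_t^2\Lambda_t$. Restricting and discounting can only shorten a row, so (8) gives

$$
\mathbb Er_t^2\ge\frac\alpha B\Big\|\operatorname{row}_t\Big(\mathbf K(\alpha)^{[\gamma]}\mathbf D\big(\mathbf I-(\mathbf D^{-1}\mathbf W(\alpha)\mathbf D)^{[\gamma]}\big)\Big)\Big\|^2\ge\frac{\alpha}{2B}\tau_t^2\Lambda_t .
$$

The last inequality uses Step 1 and $(3/4)^2\ge1/2$. We also have $\mathbb Ex_t^2\le v/(\alpha B)\le16$ and $\theta_t^2\ge r_t^2/2-x_t^2$. Therefore

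$$
N_t\ge1+\frac{\mathbb E\theta_t^2}{32}\ge\frac12+\frac{\alpha}{128B}\tau_t^2\Lambda_t. \tag{12}
$$

Now let $z=\alpha+\mathrm i\omega$ with $\omega^2\le\alpha/(128B)$. Substituting (12) into the recursion yields

$$
\Lambda_{t+1}\ge e^{-2\gamma}\big(|\rho_t-z\eta_t\tau_t|^2\Lambda_t+\eta_t^2/2\big).
$$

Unrolling and comparing with (9), we get $\tau_t^2\Lambda_t\ge\frac12\|\operatorname{row}_t\mathbf K(z)^{[\gamma]}\|^2$. By (12), we also have $N_t\ge\omega^2\tau_t^2\Lambda_t$. So the rows of $\omega\mathbf D^{-1}\mathbf K(z)^{[\gamma]}$ have squared norm at most $2$, and Lemma 2 gives

$$
\|\omega\mathbf D^{-1}\mathbf K(z)^{[2\gamma]}\|\le\gamma^{-1/2}.
$$

The resolvent identity reads $\mathbf G(z)=\mathbf G(\alpha)-\mathrm i\,\mathbf G(\alpha)\mathbf D\cdot\omega\mathbf D^{-1}\mathbf K(z)$. Together with (10), it implies

$$
\|\mathbf G(z)^{[2\gamma]}\|\le\frac{1+\gamma^{-1/2}}{3\alpha}\le\kappa^{3/2}. \tag{13}
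$$

**Step 3: two buffers, near the origin.** Let $E$ be the ellipse with center $2\bar\alpha+1/8$ and semi-axes $1/8$ and $h=1/(48\sqrt B)$. Its points $\alpha+\mathrm i\omega$ satisfy $2\bar\alpha\le\alpha\le1/2$ and $\omega^2\le16h^2(\alpha-2\bar\alpha)\le\alpha/(144B)$. Thus (13) holds on $E$.

If $|z|\le2\bar\alpha$, then $\mathfrak g_E(z)\le4\bar\alpha/h=6v\le\gamma$. Applying Bernstein–Walsh to each entry gives $|G_{t,s}(z)|\le\kappa^{3/2}e^{3\gamma(t-s)}$. Summing over subdiagonals, $\|\mathbf G(z)^{[4\gamma]}\|\le\kappa^{3/2}/\gamma\le\kappa^3$. Since $|z|\le1$, this proves (11).

**Step 4: short steps.** Here $\|\mathbf K^{[4\gamma]}\|\le2/(4\gamma)$, so $\|z\mathbf K^{[4\gamma]}\|\le1/256$ for $|z|\le2\bar\alpha$. Then (11) follows from (10) and the identity $\mathbf G(z)=\mathbf G(\bar\alpha)(\mathbf I+\bar\alpha\mathbf K)(\mathbf I+z\mathbf K)^{-1}$.

**Step 5: closing the feedback loop.** The ellipse $\{\mathfrak g_J\le1\}$ lies in the disc $|z|\le2\bar\alpha$. By (10), (11) and the two-constants theorem,

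$$
\|z\mathbf G(z)^{[4\gamma]}\|\le\tfrac13(3M)^{\mathfrak g_J(z)}\le\tfrac12\qquad\text{when }\mathfrak g_J(z)\le\vartheta .
$$

Hence $\|\mathbf W(z)^{[4\gamma]}\|\le1$ there. Undoing the diagonal similarity costs a factor of at most $e^{4\gamma|I|}$. ∎

### B.3 Proof of Theorem 2

Take $\sigma=0$ and $x_0=1$. By Jensen's inequality,

$$
|f_t(\alpha)|\le\sqrt{C_0\kappa}\,e^{-t/(2T)}\qquad\text{on }[1/\kappa,1]. \tag{14}
$$

Since $f_t(0)=1$, Bernstein–Walsh and (6) give $1/(2T)\le3/\sqrt\kappa$ in the limit $t\to\infty$.

Next take $\alpha=1/\kappa$. With probability $(1-1/\kappa)^{Bt}\ge e^{-2Bt/\kappa}$, all features in the first $t$ batches vanish, and then $x_t=1$. Hence $1/T\le2B/\kappa$. This proves (a).

For (b) and (c), let $v=V/T$. If $v>1$, then $VT\ge T^2\ge\kappa/36$ and we are done. Otherwise, define $\bar\alpha$ and $\vartheta$ as in Proposition 3. It suffices to show

$$
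\kappa\bar\alpha\lesssim V^2/\vartheta^2, \tag{15}
$$

because this rearranges to (b) or (c), respectively.

The bound (15) is trivial if $\kappa\bar\alpha<2$. Otherwise, Proposition 3 with $I=[0,t]$ gives

$$
|f_t|\le1+\sqrt{t+1}\,e^{32v(t+1)}\qquad\text{on }\{\mathfrak g_J\le\vartheta\}.
$$

Apply Lemma 1 with this bound and (14). As $t\to\infty$, the ratio $u'/u$ tends to $64V$, which proves (15). ∎

### B.4 Proof of the Lower Bounds in Corollary 1

For $t\ge T$ and $\alpha\in[1/\kappa,1]$, condition (3) gives $|f_t(\alpha)|\le1/4$ and $\sum_sW_{t,s}(\alpha)^2\le V/t$. Bernstein–Walsh applied to $f_T$ gives $T\gtrsim\sqrt\kappa$. As above, we may therefore assume that $v=V/T\le1$ and $\kappa\bar\alpha\ge2$.

Let $t_1=32\lceil V\rceil T$, $I=[T,t_1]$ and $I'=[t_1/2,t_1]$. For $t\in I'$, Cauchy–Schwarz gives $|\sum_{s<T}W_{t,s}(\alpha)|\le\sqrt{TV/t}\le1/4$. Hence the polynomial

$$
f(z)=1-\frac1{|I'|}\sum_{t\in I'}\sum_{s\in I}W_{t,s}(z)
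$$

satisfies $f(0)=1$ and $|f|\le1/2$ on $J$. By Proposition 3, $|f|\le1+\sqrt2\,e^{32vt_1}\le e^{CV^2}$ on $\{\mathfrak g_J\le\vartheta\}$. Lemma 1 gives $\kappa\bar\alpha\lesssim V^4/\vartheta^2$, which rearranges to both claims. ∎

## Appendix C: Properties of the Step Schedule

For $0\le i<j\le n$ and $\alpha\in(0,1]$, write

$$
P_{i,j}=\prod_{i<l<j}(1-\alpha\delta_l),\qquad\delta^*_{i,j}=\max_{i<l<j}\delta_l,\qquad a=1-P_{0,n}.
$$

An empty maximum is zero, and $\Theta_n$ is defined by (5). Note that $1\le\delta_j\le S$ and $\Theta_j\ge1$.

A step of level $\ell$ is at most $Q^{\ell+1}$, and two indices of level at least $\ell$ differ by a multiple of $b^\ell$. Long steps are therefore far apart:

$$
\min\{\delta_i,\delta_j\}\le Q(j-i)^p\qquad(0\le i<j<n). \tag{16}
$$

Among the $l\ge2$ largest steps in an interval of $k$ indices, two lie within distance $k/(l-1)$. So the $l$th largest is at most $Q(k/(l-1))^p$. Since $p>1$, we obtain from (16) that

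$$
\sum_{i\in I}\delta_i\le\max_{i\in I}\delta_i+C|I|^p\ \text{ for every interval }I,\qquad\text{and}\qquad\delta_i\Theta_i\le QS. \tag{17}
$$

**Lemma 3.** *If $b$ is large enough in terms of $p$, then $Q^{-1}\min\{1,\alpha S\}\le a\le\min\{1,C\alpha S\}$, and*

$$
|P_{i,j}|\lesssim\frac{1+\alpha\delta^*_{i,j}}{(1+\alpha(j-i)^p)^2}. \tag{18}
$$

*Proof.* **Complete blocks.** Let $\Pi_\ell=P_{0,b^\ell}$. Then $P_{i,i+b^\ell}=\Pi_\ell$ whenever $b^\ell\mid i$. Consequently $\Pi_{\ell+1}=\Pi_\ell^b\,\pi(Q^\ell\alpha)$, and

$$
\Pi_\ell=\prod_{i=0}^{\ell-1}\pi(Q^i\alpha)^{b^{\ell-1-i}}\ge0 .
$$

The elementary bounds on Chebyshev polynomials give

$$
\pi\le1\text{ on }[0,1],\qquad\pi\le4e^{-2(b-1)/\sqrt Q}\text{ on }[1/Q,1],\qquad\pi(s)\le(8s)^b\text{ for }s\ge1. \tag{19}
$$

If $Q^\ell\alpha\le1$, then $\Pi_\ell\le1$. Otherwise, choose $0\le i<\ell$ with $Q^i\alpha\in(1/Q,1]$. By (19),

$$
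\log\Pi_\ell\le b^{\ell-1-i}\Big[\log4-\frac{2(b-1)}{b^{p/2}}+\sum_{k\ge1}b^{1-k}\log(8Q^k)\Big].
$$

The sum is $O(\log b)$ and $p<2$, so the bracket is at most $-1$ for large $b$. Since $b^{\ell-i}\ge(Q^\ell\alpha)^{1/p}$,

$$
\Pi_\ell\le\min\big\{e^{-1},\ \exp(-(Q^\ell\alpha)^{1/p}/b)\big\}\qquad\text{when }Q^\ell\alpha>1. \tag{20}
$$

This gives the bounds on $a=1-\Pi_L$ when $\alpha S>1$. When $\alpha S\le1$, all factors lie in $[0,1]$. Then

$$
\alpha S/Q\le\alpha\max_{j\ge1}\delta_j\le a\le\alpha\sum_{j\ge1}\delta_j\lesssim\alpha S .
$$

**General intervals.** The case $j=i+1$ is trivial. Otherwise, let $i^\star\in(i,j)$ have maximal level $\ell^\star$. Both $j-i^\star$ and $i^\star-i$ are less than $b^{\ell^\star+1}$.

Expand these two lengths in base $b$, and cut the interval accordingly, moving outward from $i^\star$ with the longest pieces first. This produces fewer than $2b$ complete blocks $\Pi_\ell$ for each $\ell$. The longest block has length at least $(j-i)/(2b)$. Unless it equals $i$ or $j$, the outer endpoint of a block of length $b^\ell$ has level at most $\ell$. For $\ell<\ell^\star$ this follows from the digit expansion, and for $\ell=\ell^\star$ from maximality.

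By (20), a block together with its outer endpoint contributes at most $\psi(Q^\ell\alpha)$, where

$$
\psi(s)=(1+Qs)\exp\big(-\mathbf 1\{s>1\}\,s^{1/p}/b\big).
$$

There is a constant $s_0$ with $\psi\le1$ on $[s_0,\infty)$, and $\psi(s)\le e^{Qs}$ everywhere. The numbers $Q^\ell\alpha$ below $s_0$ sum to at most $2s_0$. So any collection of these blocks contributes at most $e^{4bQs_0}$.

Apply this to all blocks except one of maximal length. For that block use $\psi(s)\lesssim(1+s)^{-2}$, and bound the factor at $i^\star$ by $1+\alpha\delta^*_{i,j}$. This proves (18). ∎

**Lemma 4.** *For $1\le j\le n$, the sum $\Sigma_j=\sum_{1\le i<j}\delta_i^2\Theta_iP_{i,j}^2$ satisfies $\Sigma_j\lesssim LS^2$ and $\alpha\Sigma_j\lesssim LS\,\Theta_j$.*

*Proof.* For $k=1,2,4,\dots$ with $k<j$, define

$$
I_k=\{i\ge1:k\le j-i<2k\},\qquad\Delta_k=k^p+\max\{\delta_l:l\ge1,\ j-2k<l<j\}.
$$

There are $O(L)$ values of $k$, and $\Delta_k\le\min\{2S,5k^p\Theta_j\}$. By (18), both $P_{i,j}^2$ and $\alpha k^pP_{i,j}^2$ are at most $C(1+\delta^*_{i,j}/k^p)^2$ for $i\in I_k$. It therefore suffices to prove

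$$
\sum_{i\in I_k}\delta_i^2\Theta_i\big(1+\delta^*_{i,j}/k^p\big)^2\lesssim S\Delta_k. \tag{21}
$$

By (17), the indices with $\delta^*_{i,j}\le Q(4k)^p$ contribute at most $CS\sum_{I_k}\delta_i\lesssim S\Delta_k$.

If other indices remain, there is $i^\star\in(j-2k,j)$ with $\delta_{i^\star}>Q(4k)^p$. By (16), every other step within distance $4k$ of $i^\star$ is at most $Q(4k)^p$. The remaining indices thus lie in $(i^\star-2k,i^\star)$ and have $\delta^*_{i,j}=\delta_{i^\star}$. By (17), their steps sum to $O(k^p)$.

For such an index $i$, consider each $l<i$ in the definition of $\Theta_i$.

- If $l\ge i^\star-4k$, then (16) gives $\delta_i\delta_l/(i-l)^p\le Q\max\{\delta_i,\delta_l\}\lesssim k^p$.
- If $l<i^\star-4k$, then $i-l\ge(i^\star-l)/2$. Hence $\delta_l/(i-l)^p\le4\Theta_{i^\star}\le4QS/\delta_{i^\star}$.

It follows that $\delta_i\Theta_i\lesssim k^pS/\delta_{i^\star}$. The remaining indices therefore contribute at most

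$$
C\cdot k^p\cdot\frac{k^pS}{\delta_{i^\star}}\cdot\frac{\delta_{i^\star}^2}{k^{2p}}=CS\delta_{i^\star}\le CS\Delta_k .
$$

This proves (21). ∎

**Lemma 5.** *For $1\le j\le n$,*

$$
|1-P_{0,j}|\lesssim a,\qquad\sum_{1\le i<j}\eta_i^2\Big(1+\frac{(1-P_{i,j})^2}{a^2}\Big)\lesssim\frac1n. \tag{22}
$$

*For $1\le j<n$,*

$$
\alpha\tau_j^2\Big(\frac{P_{0,j}^2}{na}+\sum_{1\le i<j}\eta_i^2P_{i,j}^2\Big)\lesssim LS. \tag{23}
$$

*Proof.* We have $\eta_i^2=\delta_i^2\Theta_i/(nLS^2)$, so $\sum_i\eta_i^2\lesssim1/n$ by (17). Since $\delta_l\le Ql^p$ for $l\ge1$, (18) gives $|P_{0,j}|\lesssim(1+\alpha j^p)^{-1}$.

If $\alpha S\le1$, then $0\le1-P_{i,j}\le a$, and (22) follows. If $\alpha S>1$, then $a\asymp1$, and (22) follows from the first bound of Lemma 4.

For (23), Lemma 3 gives $\alpha/a\lesssim\alpha+1/S$. Hence $\alpha P_{0,j}^2/a\lesssim j^{-p}\le\Theta_j/S$, which handles the first term. The second term is handled by the second bound of Lemma 4. ∎

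## Appendix D: Proofs of Convergence Results

### D.1 Two General Lemmas

The *scalar model* is $g_t=\alpha\theta_t+\xi_t$, with $\alpha\in[1/\kappa,1]$ and the $\xi_t$ regarded as formal inputs. When $x_0=0$, a quantity held at time $t$ has the form $Z=\sum_{s<t}Z_s\xi_s$. Given $T$, write

$$
[\![Z]\!]=\sum_{s<t}e^{(t-s)/T}Z_s^2 .
$$

This is a squared norm. Holding $Z$ for up to $T$ further steps increases it by a factor of at most $e$.

The first lemma is a discounted form of the usual covariance argument for least squares; compare [9, 10].

**Lemma 6.** *Suppose that, in the scalar model, for all $\alpha$ and $t$:*

1. *$\alpha[\![\theta_t]\!]\le B/2$;*
2. *$\alpha^2[\![x_t]\!]\le V/(2T)$;*
3. *the noise-free run from $x_0=1$ satisfies $x_t^2,\theta_t^2\le C_1e^{-t/T}$.*

*Then the method has a $(T,V)$-guarantee with $C_0=C_1(1+V\kappa)$. Moreover, on every problem, $\xi_t=g_t-\mathbf A\theta_t$ satisfies*

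$$
\mathbb E\,\xi_t\xi_t^\top\preceq\frac2B\big(\sigma^2+C_1\|x_0\|^2e^{-t/T}\big)\mathbf A. \tag{24}
$$

*Proof.* Let $M_t=\|\mathbb E\theta_t\theta_t^\top\|$. The $\xi_t$ are martingale differences, and the moment assumptions give $\mathbb E\xi_t\xi_t^\top\preceq B^{-1}(\sigma^2+M_t)\mathbf A$.

Let $Y_{t,s}(\alpha)$ be the coefficient of $\xi_s$ in $\theta_t$ in the scalar model. On the actual problem, $\theta_t=\mathbb E\theta_t+\sum_{s<t}Y_{t,s}(\mathbf A)\xi_s$. Therefore

$$
M_t\le C_1\|x_0\|^2e^{-t/T}+\max_\alpha\frac\alpha B\sum_{s<t}Y_{t,s}(\alpha)^2(\sigma^2+M_s).
$$

By condition 1 and induction, $M_t\le\sigma^2+2C_1\|x_0\|^2e^{-t/T}$. This proves (24).

Expand $x_t$ in the same way and sum over the $d$ eigenvalues of $\mathbf A$. Conditions 2 and 3 give

$$
\mathbb E\,\mathcal R(x_t)\le C_1\|x_0\|^2e^{-t/T}+\frac{Vd}{BT}\big(\sigma^2+C_1\|x_0\|^2e^{-t/T}\big).
$$

The claim follows because $d\le\kappa$. ∎

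**Lemma 7.** *Let $0<a\le1$ and $0<\gamma\le\beta\le1/2$. Put $w=\beta a$ and $D=1-(1-\gamma)(1-a)$, and assume $\gamma^2\le w$. If*

$$
u_{k+1}=(1-D)u_k-wq_k,\qquad q_{k+1}=q_k+u_{k+1}, \tag{25}
$$

*then $\sum_{k\ge0}e^{\gamma k/16}(u_k^2+wq_k^2)\le10(u_0^2+q_0^2)/D$.*

*Proof.* We have $\max\{a,\gamma\}\le D\le\min\{1,a+\gamma\}$, so $w\le D/2$ and $\gamma D\le2w$. Define

$$
\mathcal L=\big(Dq+(1-D)u\big)^2+u^2+2(1-D)w(q-u)^2 .
$$

One step decreases $Dq+(1-D)u$ by $wq_k$, and $q_{k+1}-u_{k+1}=q_k$. Expanding the squares gives

$$
\mathcal L_{k+1}-\mathcal L_k=-2w(D-w)q_k^2-\big(2D-D^2+2(1-D)w\big)u_k^2\le-D(u_k^2+wq_k^2).
$$

Also $\mathcal L\le(2D^2+4w)q^2+5u^2$, so $\gamma\mathcal L\le8D(u^2+wq^2)$. Hence

$$
\mathcal L_{k+1}\le e^{-\gamma/16}\mathcal L_k-\tfrac D2(u_k^2+wq_k^2).
$$

Multiply by $e^{\gamma(k+1)/16}$, sum over $k$, and use $\mathcal L_0\le5(u_0^2+q_0^2)$. ∎

### D.2 Proof of Theorem 3(a) and (c)

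Let $1\le U\le\min\{\sqrt\kappa,B\}$, and let $\delta\le1/2$ be a small absolute constant. Set $\gamma=U\delta/\kappa$, $\beta=U\gamma$ and $T=16/\gamma$. Consider the short-step two-buffer method

$$
\theta_t=x_t+(1-\gamma)\delta m_t,\qquad m_{t+1}=(1-\gamma)m_t-g_t,\qquad x_{t+1}=x_t+\beta\delta m_{t+1}.
$$

In the noise-free scalar model, $(u,q)=(m,x/(\beta\delta))$ follows (25) with $a=\delta\alpha$, and the hypotheses of Lemma 7 hold. A unit input $\xi_s$ changes both coordinates by $-1$. Therefore $[\![m]\!]+w[\![q]\!]\lesssim1/D$. Since $\alpha x=wq$,

$$
\alpha^2[\![x]\!]\lesssim\frac wD\le\beta=\frac{16U}T,\qquad
\alpha[\![\theta]\!]\lesssim\frac{w}{\alpha D}+\frac{\alpha\delta^2}D\le2U\delta .
$$

For small $\delta$, condition 1 of Lemma 6 holds. Lemma 7 also gives condition 3, with $C_1$ polynomial in $\kappa$. Taking $U=\min\{\sqrt\kappa,B,V\}$ proves (c).

For (a), take $U=\min\{\sqrt\kappa,B\}$, and return instead a third buffer $y_{t+1}=(1-\gamma)y_t+\gamma\theta_t$, with $y_0=x_0$. Then

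$$
\alpha y_{t+1}+\gamma m_{t+1}=(1-\gamma)(\alpha y_t+\gamma m_t)-\gamma\xi_t .
$$

This gives $\alpha^2[\![y]\!]\lesssim\gamma+\gamma^2/D\lesssim1/T$, as well as condition 3 for $y$. Lemma 6 proves (a). ∎

*Proof of the upper bound in Corollary 1.* Keep the parameters of (a), but let the third buffer be $y_t=(t-t_0)^{-1}\sum_{t_0\le s<t}\theta_s$. Put $Z=(1-\gamma)m+\gamma q$. Then $g_s=Z_s-Z_{s+1}$, and $[\![Z]\!]\lesssim1/D\lesssim T$ because $\gamma^2\le w$. On any problem,

$$
(t-t_0)\mathbf Ay_t=Z_{t_0}-Z_t-\sum_{t_0\le s<t}\xi_s .
$$

Bound each term in the $\mathbf A^{-1}$-norm using (24). For $t\ge2t_0\ge2T$, this gives

$$
\mathbb E\,\mathcal R(y_t)\le C\frac{\sigma^2d}{Bt}+\kappa^{C}e^{-t_0/T}\|x_0\|^2 .
$$

Choose $t_0=\lceil C'T\log\kappa\rceil$ with $C'$ large, and use $\|x_0\|^2\le\kappa\mathcal R(x_0)$. ∎

### D.3 Proof of Theorem 3(b)

**Dynamics of a cycle.** Run Algorithm 1 in the scalar model. Let $T=48n/\gamma$, and suppose for now that $\beta$, $\gamma$ and $a=1-P_{0,n}$ satisfy the hypotheses of Lemma 7.

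Within a cycle, let $x^{(0)}$ be the initial value of $x$, and let $u$ be the value of $m$ after accumulation. Probe $j$ maps $m$ to $(1-\alpha\delta_j)m+\zeta_j$, where $\zeta_j$ is $\eta_j$ times a difference of two inputs. Let $m^{(j)}$ and $x^{(j)}$ be the values used in the first query of probe $j$. The identity $\sum_{i<l\le j}\alpha\delta_lP_{i,l}=1-P_{i,j+1}$ gives

$$
\begin{aligned}
m^{(j)}&=P_{0,j}u+\sum_{1\le i<j}P_{i,j}\zeta_i,\\
\alpha x^{(j)}&=\alpha x^{(0)}+\beta(1-P_{0,j+1})u+\beta\sum_{1\le i<j}(1-P_{i,j+1})\zeta_i .
\end{aligned} \tag{26}
$$

Let $u_k$ be the value of $u$ in cycle $k$, and let $q_k=\alpha x/w$ at the end of that cycle. Accumulation maps $m$ to $(1-\gamma)m-\alpha x$, plus noise. By (26), the pair $(u_k,q_k)$ therefore follows (25) in the absence of noise.

**Effect of noise.** Each of the $n$ accumulation inputs in cycle $k$ has coefficient $-1/n$ in both $u_k$ and $q_k$. An input in probe $i$ has coefficient $\pm\eta_i(1-P_{i,n})/a$ in $q_k$, and $\pm\eta_iP_{i,n}$ in the final value of $m$. By (22), the squared coefficients of all inputs of cycle $k$ in $(u_k,q_k,u_{k+1},q_{k+1})$ sum to $O(1/n)$.

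From cycle $k+1$ onward, these coefficients follow (25). A cycle has fewer than $3n$ steps, and $3n/T=\gamma/16$. Summing over cycles with Lemma 7 gives

$$
[\![u]\!]+w[\![q]\!]\lesssim\frac1{nD}.
$$

Combining this with (22) and (26), we obtain at every step

$$
\alpha^2[\![x]\!]\lesssim\frac{w}{nD}+\frac{\beta^2a^2}{nD}+\frac{\beta^2a^2}{n}\lesssim\frac{\beta a}{nD}\le\frac\beta n. \tag{27}
$$

Each query is either $x$ or $x^{(j)}+\tau_jm^{(j)}$. Using (23), (26), (27), $D\ge\max\{a,\gamma\}$ and $a\lesssim\alpha S$, we get

$$
\alpha[\![\theta]\!]\lesssim\frac{\beta S}{\gamma n}+LS. \tag{28}
$$

**Choice of parameters.** Put

$$
n_\star=\min\{\sqrt B,\sqrt\kappa\},\qquad s_\star=\min\{\sqrt\kappa,B,V\sqrt B\},\qquad U=s_\star/n_\star\in[1,V].
$$

Let $c_1\le1$ be a small constant depending on $\epsilon$. If $c_1n_\star<b$, then $s_\star\le n_\star^2\lesssim1$, and part (c) suffices. Otherwise, let $n$ be the largest power of $b$ not exceeding $c_1n_\star$, and set

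$$
\gamma=\frac{US}{Q\kappa},\qquad\beta=U\gamma .
$$

Since $S\le n^2\le\kappa$, Lemma 3 gives $a\ge S/(Q\kappa)$, and hence $\gamma^2\le\beta a$. Also $\gamma\le\beta\le(Un)^2/(Q\kappa)\le1/2$. So the hypotheses of Lemma 7 hold.

It remains to check the three conditions of Lemma 6.

1. Since $p<2$, we have $LS\lesssim n^2$. The right side of (28) is thus at most $C(Un+n^2)\le2Cc_1B$. So $\alpha[\![\theta]\!]\le B/2$ when $c_1$ is small.
2. By (27), $\alpha^2[\![x]\!]\lesssim\beta/n=48U/T$. The inefficiency is therefore $O(V)$.
3. Apply Lemma 7 to $(u_0,q_0)=(0,\alpha/w)$ and use (26). All parameters are polynomially bounded in $\kappa$, so the same is true of $C_1$.

Finally,

$$
T=\frac{48Q\kappa}{Un^{p-1}}\lesssim n_\star^{2-p}\,\frac{\kappa}{s_\star}=\min\{B,\kappa\}^{\epsilon}\,\frac\kappa{s_\star}.\qquad\blacksquare
$$

### D.4 Proof of Proposition 2

Run Algorithm 1 with $n=2\lceil\sqrt\kappa\rceil+1$ and $\beta=\gamma=1/2$. Let $\delta_1\le\dots\le\delta_{n-1}$ be the reciprocal roots of the polynomial (4), taken with $Q=\kappa$ and $b=n$. By (19), $a\in[1/2,1]$ for $\alpha\in[1/\kappa,1]$. So the hypotheses of Lemma 7 hold.

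For fixed $\alpha$, the moduli $|1-\alpha\delta_j|$ are at most $1$ up to some index, and exceed $1$ afterward. Their full product is at most $1$, so $|P_{0,j}|\le1$ for every $j$. Choose the $\tau_j$ so large that $\sum_{1\le i<j}\eta_i^2(1+P_{i,j}^2)\le1/n$ for all $j$ and $\alpha$. Then (22) holds with absolute constants.

The derivation of (27) used no other property of the schedule. Hence $\alpha^2[\![x_t]\!]\lesssim1/T$ with $T=96n$. Lemma 7 and (26) also give $x_t^2\lesssim e^{-t/T}x_0^2$ without noise. Additive noise does not grow with the query, so no bound on $\theta_t$ is needed. Summing over an eigenbasis of $\mathbf A$ proves the proposition. ∎
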